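# The expressive power of one draw of random graph pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense pooling with a random softmax assignment satisfies the known conditions for expressiveness, because it preserves the sum of the node features. A single supernode does the same, so these conditions do not say what further supernodes contribute. We determine what one randomly pooled graph retains when a bounded-degree graph with $N$ nodes is reduced to $K\le N^{1-\varepsilon}$ supernodes. Up to constant factors and a negligible error, the statistical distance between two pooled graphs equals a weighted distance between homomorphism counts of the inputs. A pattern with $v$ vertices and $e$ edges becomes visible at $K=N^{(e-2)/v}$. Below $N^{1/3}$ supernodes, random pooling of node colors retains only their global sum. Above this size, it separates graphs that the Weisfeiler–Leman (WL) test cannot. Yet nowhere in the range can the layers after pooling carry out one more WL round: on explicit forests, their advantage over guessing is at most of the order of the squared pooling ratio.

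## 1 Introduction

The expressive power of a Graph Neural Network (GNN) is usually measured by the pairs of graphs it separates. Message-passing (MP) layers can match the WL test and cannot exceed it [1]. Bianchi and Lachi [2] showed that a pooling operator preserves the power of the preceding MP layers if its assignment matrix is stochastic and it aggregates features linearly. Other work shows that suitably designed pooling can exceed the WL test [3].

The conditions of [2] are also met by Rand-dense, an operator whose assignments are pure noise. It originates in [4], where it was used to question the usefulness of learned pooling. The tables of [2] contain a suggestive coincidence about it. On the EXPWL1 dataset, two MP layers followed by Rand-dense and a third MP layer reach an accuracy of $91.7\pm1.3$. Two MP layers followed directly by a global sum reach $92.1\pm1.0$. The pooled graph and the layer that processes it seem to add nothing.

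We therefore ask: *what does one randomly pooled graph retain beyond the global sum, and how does this depend on the number of supernodes?* Our contributions are the following.

- We bound the distance between the laws of two pooled graphs from above and below by the same expression in homomorphism counts. The upper bound applies to every possible computation after pooling.
- We deduce which patterns are visible with $K=N^\alpha$ supernodes. They form a finite family for each $\alpha<1$, and there are infinitely many transitions as $\alpha$ grows.
- For every depth $L$, we give forests that $L+1$ MP layers separate, but that become indistinguishable if Rand-dense is inserted after layer $L$.

## 2 Background

### 2.1 Expressive power of graph neural networks

A graph $\mathcal G$ has an adjacency matrix $A$ and a feature matrix $X\in\mathbb R^{N\times q}$. Here $X$ denotes the features that enter the pooling layer. The main example is the one-hot encoding of the colors after $L$ rounds of WL. The output of any $L$ MP layers is a linear function of this encoding.

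Expressiveness can often be described by homomorphism counts. The WL test corresponds to counts of trees, and the two-dimensional folklore WL test to counts of graphs of treewidth at most two [5, 6]. The approach was developed for many GNN architectures in [7]. Random node features take MP layers beyond the WL test [8, 9], but those layers act on the original edges. After Rand-dense, the original edges are no longer available.

### 2.2 Random pooling

Rand-dense draws independent logits $g_i\sim\mathcal N(0,\sigma^2I_K)$, forms the matrix $S\in\mathbb R^{N\times K}$ with rows $\operatorname{softmax}(g_i)$, and returns
$$A_P=S^TAS,\qquad X_P=S^TX.$$
Gaussian logits are one of the choices considered in [4]. We assume that $S$ is drawn afresh for each input and that later layers receive only $(A_P,X_P)$.

Let $\mu,\mu'$ be the laws of the pooled versions of $\mathcal G,\mathcal G'$. We compare them by
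$$\mathrm{TV}=\frac12\int|\mu-\mu'|,\qquad d^2=\frac12\int\frac{(\mu-\mu')^2}{\mu+\mu'}.$$
The best accuracy with which one forward pass can decide between the two graphs is $(1+\mathrm{TV})/2$. The Le Cam distance $d$ is within constant factors of the Hellinger distance, and $d^2\le\mathrm{TV}\le d$.

### 2.3 Random bilinear sketches

The closest results come from random matrix theory. A $K\times K$ Wishart matrix with $N$ degrees of freedom is close to a Gaussian matrix when $K\ll N^{1/3}$, and signed triangles distinguish the two above this size [10, 11]. This extends to log-concave entries, up to logarithms [12]. For Gaussian entries, Chételat and Wells [13] found further transitions at $N^{1-2/\ell}$, $\ell\ge4$. The same exponents govern the estimation of spectral moments from sketches and samples [14, 15]. Hsieh et al. [16] pass from low-degree indistinguishability to total variation in other models, with a product null distribution and added noise.

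In our problem, both laws may be far from Gaussian, the entries in a row of $S$ are dependent, and no noise is added. The answer is also not spectral, whereas for Gaussian $S$ the law of $S^TAS$ depends only on the eigenvalues of $A$.

## 3 Expressive power of random pooling

We first state the comparison theorem and then examine the regimes that it describes.

### 3.1 Conditions for distinguishability

A *pattern* $F$ is a connected loopless multigraph that may also have *legs*. A leg is attached to one vertex and carries a feature index $c\in\{1,\dots,q\}$. We require every vertex to meet at least two edges or legs in total. Let $v(F)$ be the number of vertices and $e(F)$ the number of edges plus legs, so that $v(F)\le e(F)$. Define
$$\hom(F,\mathcal G)=\sum_{\phi:V(F)\to[N]}\ \prod_{\text{edges }uw}A_{\phi(u)\phi(w)}\prod_{\text{legs }(u,c)}X_{\phi(u)c},$$
$$D_k=\max_{e(F)\le k}\ \bigl|\hom(F,\mathcal G)-\hom(F,\mathcal G')\bigr|\sqrt{\frac{K^{v(F)}}{N^{e(F)}}}.$$

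**Theorem 1.** *Fix $\varepsilon,a,\sigma,c_0>0$ and integers $\Delta,q\ge1$. For every $k\ge k_0(a,\varepsilon)$ there are constants $C,K_0$ with the following property. Let $K_0\le K\le N^{1-\varepsilon}$, and let $\mathcal G=(A,X)$ and $\mathcal G'=(A',X')$ satisfy:*

1. *both graphs are simple, have $N$ nodes, and have all degrees between $1$ and $\Delta$;*
2. *the features lie in $[-1,1]$, both $X^TX$ and $X'^TX'$ are $\succeq c_0NI_q$, and $A\mathbf 1=X\beta$, $A'\mathbf 1=X'\beta$ for a common vector $\beta$;*
3. *$\mathbf 1^TX=\mathbf 1^TX'$.*

*Then*
$$C^{-1}\min\{1,D_k\}\ \le\ d\ \le\ C\,(D_k+N^{-a}).$$
*Moreover, $\mathrm{TV}\ge1-CD_k^{-2/k^2}$ whenever $D_k>0$.*

The proof is in Appendix A.

Condition 2 holds for one-hot WL colors that determine the degree, provided that each color occurs on a constant fraction of the nodes. Condition 3 is exactly the case left open by [2]. If it fails, the sum of the pooled features separates the graphs with certainty.

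### 3.2 Expressiveness as a function of the number of supernodes

Define the *threshold* of a pattern by
$$\theta(F)=\frac{e(F)-2}{v(F)}.$$
Since $|\hom(F,\mathcal G)|\le\Delta^{v(F)-1}N$, the contribution of $F$ to $D_k$ is at most a constant times
$$\bigl(K/N^{\theta(F)}\bigr)^{v(F)/2}\ \le\ N(K/N)^{e(F)/2}.\tag{1}$$
The order of the left side is attained when the two counts differ by $\Omega(N)$. Theorem 1 therefore gives the following.

**Corollary 2.** *Let $K=N^{\alpha+o(1)}$ with $0<\alpha<1$, and consider a sequence of pairs satisfying conditions 1–3. If their counts agree on all patterns with $\theta(F)\le\alpha$, then $\mathrm{TV}\to0$. If their counts differ by $\Omega(N)$ on a fixed pattern with $\theta(F)<\alpha$, then $\mathrm{TV}\to1$.*

Let $\omega$ be the number of independent cycles of $F$ plus its number of legs. Then $e=v-1+\omega$, so $\theta=1-(3-\omega)/v$. This gives the full list of thresholds.

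| Pattern on $v$ vertices | Threshold |
|---|---|
| Cycle | $1-2/v$ |
| Path with a leg at each end | $1-1/v$ |
| One cycle and one leg | $1-1/v$ |
| Two independent cycles and no leg | $1-1/v$ |
| All others | at least $1$ |

**Few supernodes.** The patterns with $e=2$ are the double edge and a vertex with two legs. Their counts are $\mathbf 1^TA\mathbf 1$ and the entries of $X^TX$. For one-hot features, all of these are determined by $\mathbf 1^TX$. By (1), two graphs with the same global sum then satisfy $d\le C\sqrt{K^3/N}$. Hence, for $K=o(N^{1/3})$, Rand-dense asymptotically separates the same pairs as global sum pooling.

**Intermediate sizes.** Triangles become visible at $N^{1/3}$. Four-cycles and the number of edges between two colors become visible at $N^{1/2}$. Two triangles that share an edge become visible at $N^{3/4}$. Patterns with a vertex of degree three or more, such as this last one, would contribute nothing for a Gaussian matrix $S$. They appear here because softmax entries are asymptotically lognormal and have nonzero cumulants of every order.

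**Many supernodes.** Patterns with $\omega\ge3$, such as the clique on four vertices, contribute $O(\sqrt{K/N})$ throughout the range. All other patterns have treewidth at most two. Thus, if the two-dimensional folklore WL test does not separate two graphs, with features read as colors, then $d\le C\sqrt{K/N}$.

### 3.3 The criticism of learned pooling

In [4], random assignments performed about as well as learned ones. The reply in [2] was that they preserve what has already been computed, but impair the MP layers that follow. Theorem 1 identifies a limit on those layers. Ignoring cycles, the visible patterns record joint statistics of the features at two nodes. A WL round can depend on three nodes jointly. Proposition 4 below shows that no architecture or training procedure after pooling can compensate for this.

## 4 Results on synthetic graphs

We evaluate the distance analytically on two families. Throughout, $K_0\le K\le N^{1-\varepsilon}$, and $\asymp$ hides constants independent of $N$ and $K$.

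### 4.1 WL-equivalent graphs that are separated

**Proposition 3.** *Fix $\ell\ge3$. Let $\mathcal G$ be a disjoint union of $\ell$-cycles and $\mathcal G'$ a disjoint union of $2\ell$-cycles, each with $N$ nodes and the constant feature $1$. Then*
$$d\asymp\min\{1,\ N(K/N)^{\ell/2}\}.$$
*In addition, $\mathrm{TV}\to1$ if $K/N^{1-2/\ell}\to\infty$.*

*Proof.* For a pattern with $e<\ell$, every homomorphism into either graph lifts to the infinite path, so the counts agree. Patterns with $e\ge\ell$ contribute at most $CN(K/N)^{\ell/2}$ by (1). The $\ell$-cycle attains this order, since its counts differ by $2N$. Apply Theorem 1 with $a=\ell$ and $k\ge\ell$. ∎

### 4.2 One more WL round is out of reach

Fix $L\ge0$. A *spider* is a center with three arms, each a path of $L+1$ edges. The end of each arm is labeled with a bit, and all other nodes have a blank label. Let $\mathcal G$ consist of equally many spiders with bits $000,011,101,110$. Let $\mathcal G'$ consist of equally many spiders with bits $111,100,010,001$.

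After $L+1$ rounds of WL, the color of each center determines the parity of its bits. Hence $L+1$ MP layers separate these graphs at a constant fraction of their nodes.

**Proposition 4.** *If Rand-dense is applied to the one-hot WL colors after $L$ rounds, then $d\asymp(K/N)^2$. Consequently, any $L$ MP layers, followed by Rand-dense and an arbitrary classifier, have accuracy at most $\frac12+C(K/N)^2$ on this pair.*

*Proof.* After $L$ rounds, the color of a center depends on no bit, and the color of any other node depends only on the bit of its own arm. Any two bits are uniformly distributed in both graphs. In particular, conditions 1–3 hold.

The counts of a pattern can differ only if some homomorphism places legs on all three arms. Such a pattern has at least three legs and four vertices. By (1), it contributes at most $C(K/N)^2$.

For the lower bound, let $c$ be the color of a neighbor of the center on an arm with bit $1$. Only such nodes have this color, since they are the nodes at distance exactly $L$ from a label $1$. Take the star with three leaves, and attach a leg of type $c$ to each leaf. Its count is $\sum_i n_c(i)^3$, where $n_c(i)$ is the number of neighbors of $i$ with color $c$.

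Per four spiders, the centers contribute $24$ in $\mathcal G$ and $30$ in $\mathcal G'$. The other nodes contribute equally. This pattern has $v=4$ and $e=6$, so $D_k\asymp(K/N)^2$ for $k\ge6$. Apply Theorem 1 with $a=2$.

Finally, $L$ MP layers output $X\Theta$ for a matrix $\Theta$ common to both graphs. Their pooled graph is therefore a function of the one just analyzed. ∎

## 5 Conclusions

We characterized the information in one draw of Rand-dense by homomorphism counts, with an explicit threshold for each pattern. With enough supernodes, the operator reveals cycles that MP layers cannot detect. At the same time, it destroys information that a single additional MP layer would find. Preserving the work of earlier layers and allowing later layers to continue it are thus different properties.

The result has three limitations. First, it covers $K\le N^{1-\varepsilon}$ for every $\varepsilon>0$, but not a constant pooling ratio. Second, it is asymptotic and assumes bounded degrees and nondegenerate features. It is consistent with the accuracies reported in [2], but does not prove anything about graphs of that small size. Third, it does not cover a network that is given $S$, or that learns it because one matrix is reused throughout training, as in [4].

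## Appendix A. Proof of Theorem 1

We express the cumulants of the pooled graph through homomorphism counts. The main step then shows that its score, the gradient of its log-density, is very close to a polynomial of bounded degree along the entire Ornstein–Uhlenbeck flow. Finitely many cumulants therefore control the law. Turning score errors along this flow into a distance bound is an idea from the analysis of diffusion models [17]. We compare the polynomial scores using the score-matching identity [18].

We write $|\cdot|$ for the Euclidean norm of a tensor and $\|\cdot\|_p$ for the $L^p$ norm. Constants $C,c>0$ may depend on the fixed parameters and on the orders, exponents and degrees involved. They never depend on $N$, $K$, the graphs, or the time $t$. Since $N\ge K\ge K_0$, we may assume that $N$ and $K$ are large. A *test function* is a smooth function that, together with all its derivatives, has polynomial growth. Put
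$$\eta=N^{-\varepsilon/3},\qquad\text{so that }\sqrt{K/N}\le\eta.$$

Let $H=\mathbf 1^\perp\subset\mathbb R^K$. Let $Z$ have the independent centered rows $z_i=K\operatorname{softmax}(g_i)-\mathbf 1\in H$, and define the centered vector
$$Y=N^{-1/2}(Z^TAZ,\ Z^TX)\in\mathcal H:=\operatorname{Sym}^2(H)\oplus H^q.$$
We have
$$KX_P=Z^TX+\mathbf 1(\mathbf 1^TX),$$
$$K^2A_P=Z^TAZ+(Z^TX\beta)\mathbf 1^T+\mathbf 1(Z^TX\beta)^T+(\mathbf 1^TX\beta)\mathbf 1\mathbf 1^T.$$
By conditions 2 and 3, the pooled graph is the same injective affine function of $Y$ for both inputs. It suffices to compare $Y$ with its counterpart $Y'$.

With $\Gamma$ an independent standard Gaussian in $\mathcal H$, set
$$Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,\Gamma.$$

### A.1 The rows of the assignment matrix

Say that a smooth density $f$ has property $(R_p)$ if, for every $m$ and every tensor $b$ of order $m$,
$$\bigl\|\langle b,\nabla^mf\rangle/f\bigr\|_{L^p(f)}\le C_m|b|.$$
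All densities to which we apply this have integrable derivatives that vanish wherever $f$ does. For a vector $V$ with such a density, $(R_2)$ and integration by parts give
$$|\mathbb E\nabla^mh(V)|\le C\|h(V)\|_2.\tag{2}$$

**Lemma 5.** *Let $p\ge2$. If the densities $f_i$ have $(R_p)$ with common constants, then their product has $(R_p)$ with constants independent of the number of factors.*

*Proof.* Induct on $m$, the case $m=0$ being trivial. Let $f_{<i}$ be the product of the factors before $i$. For $\emptyset\ne B\subseteq[m]$, let $b_{i,B}$ be the part of $b$ whose slots in $B$ belong to factor $i$ and whose other slots belong to earlier factors. These parts decompose $b$ orthogonally.

The variable to be bounded is $\sum_i\xi_i$, where
$$\xi_i=\sum_B\Bigl\langle b_{i,B},\ \frac{\nabla^{|B|}f_i}{f_i}\otimes\frac{\nabla^{m-|B|}f_{<i}}{f_{<i}}\Bigr\rangle.$$
Apply $(R_p)$ to factor $i$, conditionally on the earlier ones. Minkowski's inequality and the induction hypothesis then give $\|\xi_i\|_p^2\le C\sum_B|b_{i,B}|^2$. The $\xi_i$ are martingale differences, so Burkholder's inequality gives $\|\sum_i\xi_i\|_p^2\le C\sum_i\|\xi_i\|_p^2\le C|b|^2$. ∎

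For a partition $\pi$ of the slots of a tensor, let $\tau_\pi$ be the tensor that equals $1$ when the indices in $[K]$ are constant on each block, and $0$ otherwise. We write $\kappa_m$ for the cumulant tensor of order $m$.

**Lemma 6.** *A row $z$ has the following properties.*

- *(a) $|z|\le K$ and $\|z\|_p\le C\sqrt K$. For every fixed $\gamma>0$, the operator norm of $\partial z/\partial g$ has $L^p$ norm at most $CK^\gamma$.*
- *(b) For $m\ge2$, $\kappa_m(z)=\sum_\pi c_\pi\tau_\pi$ with $|c_\pi|\le CK^{1-|\pi|}$. The coefficient of the one-block partition has a positive limit as $K\to\infty$.*
- *(c) The density of $z$ on $H$ has $(R_2)$.*

*Proof.* Let $x_j=e^{g_j}$, let $\bar x$ be the mean of these coordinates, and let $s=\operatorname{softmax}(g)$. Thus $Ks=x/\bar x$.

(a) The first bound follows from $|z|^2=K^2|s|^2-K$. By Jensen's inequality, $\bar x$ and $1/\bar x$ have bounded moments of every order, and so does each $Ks_j$. This gives the second bound. The Jacobian $K(\operatorname{diag}s-ss^T)$ has norm at most $\max_jKs_j$. Its $L^p$ norm is therefore at most $CK^{1/p'}$ for every $p'\ge p$.

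(b) We use the Gaussian tree formula for cumulants, which is the connected part of the forest formula [19]. For smooth functions with bounded derivatives, it states that
$$\kappa(f_1(g),\dots,f_m(g))=\sigma^{2m-2}\sum_{T}\int_{[0,1]^{m-1}}\mathbb E\Bigl[\prod_{ij\in T}\langle\nabla_{g^i},\nabla_{g^j}\rangle\prod_if_i(g^i)\Bigr]du.$$
Here $T$ runs over the trees on $[m]$, and $u$ assigns a value to each edge. The $g^i$ are jointly Gaussian copies of $g$, and the correlation of two copies is the minimum of $u$ along the path joining them.

From $\partial_ls_j=s_j(\delta_{jl}-s_l)$, induction gives
$$|\partial_{l_1}\cdots\partial_{l_r}s_j|\le C\prod_{l\in\Lambda}s_l,\qquad\Lambda=\{j,l_1,\dots,l_r\}.$$
The corresponding derivative of $z$ thus has $L^m$ norm at most $CK^{1-|\Lambda|}$.

Consider an entry of $\kappa_m(z)$ with $b$ distinct indices. Expanding the gradients labels each tree edge by an element of $[K]$. At most $CK^f$ labelings use $f$ labels outside the given indices. The sets $\Lambda_i$ at adjacent tree vertices intersect, so $\sum_i(|\Lambda_i|-1)\ge b+f-1$. By Hölder's inequality, the entry is $O(K^{1-b})$.

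By symmetry, an entry depends only on which of its indices are equal. Möbius inversion over finer partitions gives the stated expansion. The one-block coefficient equals the $m$th cumulant of $x_1/\bar x$, up to $O(1/K)$. It therefore converges to the $m$th cumulant of $x_1/\mathbb Ex_1$.

The $m$th moment of the latter variable is $e^{\sigma^2\binom m2}$, which is the sum of $(e^{\sigma^2}-1)^{|E|}$ over all graphs $([m],E)$. Its cumulant is the same sum over connected graphs, and is positive.

(c) The logistic-normal density is smooth, and it vanishes with all its derivatives at the boundary of the simplex. The lognormal density has $(R_4)$, since its $m$th derivative divided by itself is $x^{-m}$ times a polynomial in $\log x$. By Lemma 5, the density $f$ of the vector $x$ has $(R_4)$.

Translations of $x$ along $H$ do not change $\bar x$. Thus, for $b\in H^{\otimes m}$ and smooth $h$ compactly supported in the interior of the range of $z$,
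$$\mathbb E\langle b,\nabla^mh(z)\rangle=\mathbb E\langle b,\nabla_x^m(\bar x^mh(z))\rangle=(-1)^m\,\mathbb E\bigl[\bar x^mh(z)\langle b,\nabla^mf\rangle/f\bigr].$$
Hölder's inequality with exponents $4,2,4$ bounds this by $C|b|\|h(z)\|_2$. Duality gives $(R_2)$. ∎

For a unit vector $\vartheta\in H$, part (b) shows that $\langle\vartheta,z\rangle$ has bounded variance. Part (c) shows that its density has a derivative of bounded $L^1$ norm, so the density is bounded.

### A.2 The cumulants of the pooled graph

A *flattening* of a tensor is the linear map obtained by dividing its slots into two nonempty groups.

**Lemma 7.** *(a) For $r\ge2$, every flattening of $\kappa_r(Y_t)$ has operator norm at most $C\eta^{r-2}$.*

*(b) We have $\delta:=\max_{2\le r\le k}|\kappa_r(Y)-\kappa_r(Y')|\asymp D_k$.*

*Proof.* A coordinate of $\sqrt NY$ is either $\sum_{i,j}A_{ij}Z_{il}Z_{jl'}$ or $\sum_iX_{ic}Z_{il}$. Regard the first as an edge with two half-edges, and the second as a leg with one half-edge.

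By the Leonov–Shiryaev formula [20], a joint cumulant of products is a sum over the partitions of their factors that connect all the products. Each term is the product of the cumulants of the blocks. By independence, the factors in a block must come from one row. Singleton blocks contribute zero because $\mathbb Ez=0$, and loops contribute zero because $A_{ii}=0$. Viewing the blocks as vertices, we obtain
$$\kappa_r(Y)=N^{-r/2}\sum_F\hom(F,\mathcal G)\,\Theta_F.\tag{3}$$
The sum runs over *diagrams*: choices of an edge or a leg type in each of the $r$ slots, together with a partition of the half-edges that forms a pattern. The tensor $\Theta_F$ is the product of one cumulant tensor of $z$ for each vertex.

By Lemma 6(b), $\Theta_F$ is a combination of tensors $\tau_\pi$, where $\pi$ refines the partition $F$. If $\pi$ has $v(F)+j$ blocks, its coefficient is $O(K^{-j})$.

(a) Divide the slots into two sides of sizes $r_1,r_2\ge1$. Call a block *private* if it lies on one side. The flattening of $\tau_\pi$ has norm $K^{w/2}$, where $w$ is the number of private blocks. Indeed, it is a direct sum of rank-one maps of that norm, one for each labeling of the other blocks.

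Since $F$ is connected, some vertex is not private. Side $i$ has at most $2r_i$ half-edges and each private vertex uses at least two, so it has at most $r_i-1$ private vertices. A refinement with $j$ extra blocks adds at most $2j$ private blocks. Hence the flattening of $\Theta_F$ has norm at most $CK^{(r-2)/2}$.

By (3), the flattening of $\kappa_r(Y)$ has norm at most $C(K/N)^{(r-2)/2}$. Passing to $Y_t$ multiplies $\kappa_r$ by $e^{-rt}$ and adds $(1-e^{-2t})I$ when $r=2$.

(b) We show that the Gram matrix of the tensors $K^{-v(F)/2}\Theta_F$ converges to a positive diagonal matrix. Together with (3), this proves the claim.

Let $P$ apply the projection $I-\mathbf 1\mathbf 1^T/K$ at every half-edge. Since $P\Theta_F=\Theta_F$ and $|\tau_\pi|=K^{|\pi|/2}$,
$$|\Theta_F-c_FP\tau_F|\le CK^{(v(F)-1)/2},$$
where $c_F$ has a positive limit.

Diagrams with different slot types are orthogonal. For diagrams $F,F'$ with the same slot types, form the bipartite multigraph on their blocks, with one link for each half-edge. Expanding $P$ gives
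$$\langle P\tau_F,P\tau_{F'}\rangle=\sum_J(-1)^{|J|}K^{\operatorname{comp}(J)-|J|},$$
where $\operatorname{comp}(J)$ counts the components after deleting the set $J$ of links. We have
$$\operatorname{comp}(J)-|J|\le\operatorname{comp}(\emptyset)\le\tfrac12\bigl(v(F)+v(F')\bigr),$$
and the last inequality is strict unless $F=F'$. If $F=F'$, each component consists of at least two parallel links. Then $\operatorname{comp}(J)\le v(F)+|J|/2$, and only $J=\emptyset$ contributes at the leading order. ∎

### A.3 Smoothness without added noise

For a set $R$ of nodes, let $g_R$ denote their logits.

**Lemma 8.** *For $|R|$ bounded, every $t\ge0$ and every test function $h$,*
$$\bigl|\mathbb E[\nabla^mh(Y_t)\mid g_R]\bigr|\le C\,\mathbb E[h(Y_t)^2\mid g_R]^{1/2}.$$

*Proof.* For $t>1$, condition on all rows and apply (2) to $\Gamma$, whose density has $(R_2)$ by Lemma 5. For $t\le1$, conditioning on $\Gamma$ reduces the claim to $t=0$.

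*Choice of rows.* We choose a set $I$ of nodes at distance at least three from each other and from $R$. It consists of $n_0\ge cN$ groups of $q$ nodes, and the feature matrix of each group has least singular value at least $c$.

This can be done greedily. While at most $cN$ nodes have been chosen, the feature rows of the available nodes have Gram matrix $\succeq c_0NI_q/2$. Given a unit vector $w$ orthogonal to the rows already in the current group, some available node therefore satisfies $|X_iw|^2\ge c_0/2$. A completed group has determinant at least $(c_0/2)^{q/2}$ in absolute value, and its entries are bounded.

For $i\in I$, let $u_i=\sum_jA_{ij}z_j$. These vectors are independent of each other and of $g_R$. Let $U$ have rows $u_i$, regard $V=(U,X_I)$ as a map $H\oplus\mathbb R^q\to\mathbb R^I$, and let $s_*$ be its least singular value.

*The least singular value.* We use a small-ball and net argument, as in [21]. Fix a unit vector $(\vartheta,w)\in H\oplus\mathbb R^q$. Each group contains a node $i$ such that
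$$\Pr\bigl(|\langle u_i,\vartheta\rangle+X_iw|\le r\bigr)\le Cr^{2/3}\qquad(r>0).$$
If $|\vartheta|\ge1/2$, this follows from the density bound after Lemma 6. Otherwise, choose $i$ with $|X_iw|\ge c$. For $r\le c/2$, the density bound and Chebyshev's inequality bound the probability by $C\min\{r/|\vartheta|,|\vartheta|^2\}\le Cr^{2/3}$. Larger $r$ are covered by increasing $C$.

If $|V(\vartheta,w)|\le2r\sqrt{n_0}$, at least half of these $n_0$ independent coordinates have absolute value at most $3r$. This has probability at most $(Cr)^{n_0/3}$. Since $\|V\|_{\rm op}\le CK\sqrt{n_0}$, a net of mesh $r/(CK)$ gives
$$\Pr(s_*\le r\sqrt{n_0})\le(CK/r)^{K+q}(Cr)^{n_0/3}\le r^{n_0/6}$$
for all $r$ below a small constant. Here we used $K\log K=o(N)$. It follows that $\mathbb E(\sqrt N/s_*)^{2m}\le C$.

*Integration by parts.* Condition on all rows outside $I$. Then $Y$ is an affine function of $Z_I$, with linear part
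$$Z_I\mapsto N^{-1/2}(Z_I^TU+U^TZ_I,\ Z_I^TX_I).$$
A right inverse sends $(T_0,T_1)\in\mathcal H$ to the matrix given by $Z_I^T=\sqrt N\,(T_0/2,T_1)(V^TV)^{-1}V^T$. Its norm is at most $\sqrt N/s_*$.

By Lemmas 5 and 6(c), inequality (2) applies to $Z_I$. The chain rule gives
$$\bigl|\mathbb E[\nabla^mh(Y)\mid g_{I^c}]\bigr|\le C(\sqrt N/s_*)^m\,\mathbb E[h(Y)^2\mid g_{I^c}]^{1/2}.$$
Average conditionally on $g_R$ and apply Cauchy–Schwarz. ∎

### A.4 Polynomials of bounded degree

From now on, functions on $\mathcal H$ are evaluated at $Y_t$. Define the Appell polynomials $W_m(b)$, linear in the symmetric tensor $b$, by
$$\sum_{m\ge0}W_m(T^{\otimes m})(y)=\frac{e^{\langle T,y\rangle}}{\mathbb Ee^{\langle T,Y_t\rangle}}.$$
Differentiation shows that $\mathbb E\nabla^jW_m(b)$ equals $b$ if $j=m$, and zero otherwise. Every polynomial therefore satisfies $f=\sum_mW_m(\mathbb E\nabla^mf)$.

**Lemma 9.** *We have*
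$$c|b|\le\|W_m(b)\|_2\le\|W_m(b)\|_4\le C|b|,\qquad|\mathbb E\,W_j(b)W_m(b')|\le C\eta^{|j-m|}|b||b'|.$$
*Moreover, $\|f\|_4+\|\nabla f\|_2\le C\|f\|_2$ for scalar or vector-valued polynomials of bounded degree.*

*Proof.* The lower bound is Lemma 8 with $R=\emptyset$.

For the upper bounds we use the diagram formula [22]. It expresses $\mathbb E\prod_im_i!\,W_{m_i}(b_i)$ as a sum over the partitions of all slots in which no block lies within a single $b_i$. Each term contracts the tensors $b_i$ with one cumulant of $Y_t$ per block.

Evaluate such a term by processing $b_1,b_2,\dots$ in order. At step $i$, first contract the current tensor with $b_i$ along the slots that are already open. This multiplies its Euclidean norm by at most $|b_i|$. The remaining slots of $b_i$ belong to blocks that meet no earlier tensor. For each such block, apply its cumulant as a map from its slots in $b_i$ to its slots in later tensors. This map is a flattening.

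By Lemma 7(a), the term is at most $C\prod_i|b_i|\prod_B\eta^{|B|-2}$, where $B$ runs over the blocks. Four factors give the $L^4$ bound. With two factors there are at most $\min(j,m)$ blocks, so $\sum_B(|B|-2)\ge|j-m|$.

These bounds and Lemma 8 show that $\|f\|_2^2\asymp\|f\|_4^2\asymp\sum_m|\mathbb E\nabla^mf|^2$ for scalar $f$. Applying this to each partial derivative and summing gives the gradient bound. The vector-valued case follows by summing over coordinates, using Minkowski's inequality for the $L^4$ norm. ∎

### A.5 The score is almost a polynomial

For $t>0$, let $\mu_t$ be the density of $Y_t$ and let $\rho=\nabla\log\mu_t$. Since $Y$ is bounded, the coordinates of $\rho$ are test functions. Let $\hat\rho$ be the orthogonal projection of $\rho$, in $L^2(\mu_t)$, onto the polynomial vector fields of degree at most $n$.

**Lemma 10.** *For every fixed $n\ge1$, uniformly in $t>0$,*
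$$\|\rho-\hat\rho\|_2\le CK\eta^{n/2}.$$

*Proof.* Let $h$ be a coordinate of $\rho-\hat\rho$ in an orthonormal basis, and put $b_m=\mathbb E\nabla^mh$. By Lemma 8, $|b_m|\le C\|h\|_2$. Orthogonality and integration by parts give $\|h\|_2^2\le|b_1|$. Since $\dim\mathcal H\le CK^2$, it suffices to prove
$$|b_1|\le C\eta^{n/2}\|h\|_2.\tag{4}$$

Fix a large integer $M>n$, and set
$$\tilde h=h-\sum_{m<M}W_m(b_m).$$
Then $\|\tilde h\|_2\le C\|h\|_2$, and $\mathbb E\nabla^m\tilde h=0$ for $m<M$.

*Step 1: $\tilde h$ is almost uncorrelated with any few rows.* Let $R$ have bounded size, and let $R^+$ consist of $R$ and its neighbors. The Jacobian of $Y_t$ with respect to $g_R$ depends only on $g_{R^+}$. Its operator norm is at most
$$CN^{-1/2}\sum_{i\in R}\|\partial z_i/\partial g_i\|_{\rm op}\Bigl(1+\sum_jA_{ij}|z_j|\Bigr).$$
By Lemma 6(a) with $\gamma=\varepsilon/6$, every fixed $L^p$ norm of this quantity is at most $C\eta$.

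The Gaussian Poincaré inequality of Maurey and Pisier [23] implies $\|\Phi-\mathbb E\Phi\|_p\le C\|\nabla\Phi\|_p$ for tensor-valued functions $\Phi$ and $1\le p\le2$, with a constant independent of the dimensions. Apply it to the centered function $\Phi=\mathbb E[\nabla^m\tilde h\mid g_R]$. In its derivative, condition first on $g_{R^+}$. Hölder's inequality then gives, for $m<M$ and $1\le p<p'\le2$,
$$\bigl\|\mathbb E[\nabla^m\tilde h\mid g_R]\bigr\|_p\le C\eta\,\bigl\|\mathbb E[\nabla^{m+1}\tilde h\mid g_{R^+}]\bigr\|_{p'}.$$
Iterate, with exponents increasing from $1$ to $2$, and apply Lemma 8 at order $M$. The sets remain of bounded size because the degrees are bounded. We obtain
$$\bigl\|\mathbb E[\nabla^m\tilde h\mid g_R]\bigr\|_1\le C\eta^{M-m}\|h\|_2\qquad(m\le n).\tag{5}$$

*Step 2: $\tilde h$ is almost orthogonal to polynomials.* Let $j\le n$ and $|b|\le1$. Expanding in the entries of $Z$ and $\Gamma$ writes $W_j(b)(Y_t)$ as a sum of at most $N^{C_n}$ terms $\Phi(g_R)Q(\Gamma)$. Here $|R|\le2n$, $|\Phi|\le N^{C_n}$, and $Q$ is a monomial of degree at most $n$. The exponent $C_n$ does not depend on $M$.

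Gaussian integration by parts turns $\mathbb E[\Phi Q\tilde h]$ into a bounded combination of terms $\mathbb E[\Phi\,\partial^\alpha\tilde h]$ with $|\alpha|\le n$. By (5), for $M$ large enough,
$$|\mathbb E\,W_j(b)\tilde h|\le CN^{2C_n}\eta^{M-n}\|h\|_2\le C\eta^n\|h\|_2.\tag{6}$$

*Step 3: the first coefficients are small.* For $j\le n$, the function $h$ is orthogonal to $W_j(b)$. If $b_j\neq0$, take $b=b_j/|b_j|$ in (6) and substitute the definition of $\tilde h$. Lemma 9 gives
$$|b_j|\le C\sum_{m<M,\ m\ne j}\eta^{|m-j|}|b_m|+C\eta^n\|h\|_2.$$

Let $u=\max_{m<M}\eta^{m/2}|b_m|$. If the maximum is attained above $n$, then $u\le C\eta^{(n+1)/2}\|h\|_2$. If it is attained at $j\le n$, the last display gives
$$u\le C\eta^{1/2}u+C\eta^n\|h\|_2,$$
because $|m-j|+(j-m)/2\ge1/2$ for $m\ne j$. For large $N$, this yields the same bound on $u$. Since $|b_1|\le\eta^{-1/2}u$, inequality (4) follows. ∎

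### A.6 The upper bound

Choose $n=n(a,\varepsilon)$ so that $K\eta^{n/2}\le N^{-a-1}$, and set $k_0=2n$. Since $d\le1$, we may assume $\delta\le1$. Primes on expectations and norms refer to $Y'_t$.

Define symmetric tensors $B_m$ by the power series identity
$$\sum_{m\ge0}\langle B_m,T^{\otimes m}\rangle=\frac{\mathbb Ee^{\langle T,Y'_t\rangle}}{\mathbb Ee^{\langle T,Y_t\rangle}}=\exp\sum_{r\ge2}\frac{e^{-rt}}{r!}\bigl\langle\kappa_r(Y')-\kappa_r(Y),T^{\otimes r}\bigr\rangle.\tag{7}$$
Then $B_0=1$ and $\mathbb E'W_m(b)=\langle B_m,b\rangle$. Also, $|B_m|\le C\delta e^{-2t}$ for $1\le m\le k$. By the Appell expansion and Lemma 8, every polynomial $f$ of degree at most $2n$ satisfies
$$|\mathbb E'f-\mathbb Ef|\le C\delta e^{-2t}\|f\|_2.\tag{8}$$

Let $\varphi=\hat\rho-\hat\rho'$, a vector field of degree at most $n$. Apply (8) to $|\varphi|^2$ with the two graphs exchanged. Together with Lemma 9, this gives $\|\varphi\|_2\le C\|\varphi\|_2'$.

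Now take $f=\langle\hat\rho,\varphi\rangle+\operatorname{div}\varphi$. Integration by parts and the definition of the projections give
$$\mathbb Ef=0,\qquad\mathbb E'f=(\|\varphi\|_2')^2.$$
Another integration by parts, followed by Lemmas 9 and 10, gives
$$\|f\|_2^2=\mathbb E\bigl[f\langle\hat\rho-\rho,\varphi\rangle\bigr]-\mathbb E\langle\varphi,\nabla f\rangle\le\|\hat\rho-\rho\|_2\|f\|_4\|\varphi\|_4+\|\varphi\|_2\|\nabla f\|_2\le C\|f\|_2\|\varphi\|_2.$$
Thus $\|f\|_2\le C\|\varphi\|_2'$, and (8) yields $\|\varphi\|_2'\le C\delta e^{-2t}$. The same polynomial therefore approximates both scores:
$$\|\rho-\hat\rho\|_2\le CN^{-a-1},\qquad\|\rho'-\hat\rho\|_2'\le C(\delta e^{-2t}+N^{-a-1}).\tag{9}$$

Let $d_t$ be the Le Cam distance between $Y_t$ and $Y'_t$. Write $d_t^2=\int\psi(\mu_t/\mu_t')\,\mu_t'$, where $\psi(u)=(u-1)^2/(2u+2)$ and $\psi''(u)=4/(1+u)^3$.

Both densities solve $\partial_t\mu=\operatorname{div}(\nabla\mu+y\mu)$. For $t>0$ they are Gaussian mixtures with bounded centers, which justifies differentiation under the integral and integration by parts. Hence
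$$-\frac{\mathrm d}{\mathrm dt}d_t^2=4\int\frac{\mu_t^2\mu_t'^2}{(\mu_t+\mu_t')^3}|\rho-\rho'|^2\le\int\min(\mu_t,\mu_t')\,|\rho-\rho'|^2\le C(\delta^2e^{-4t}+N^{-2a-2}),$$
where the last step uses (9).

At $t_*=(2a+3)\log N$, the bounds $|Y|,|Y'|\le CN^3$ give
$$d_{t_*}^2\le\mathrm{TV}(Y_{t_*},Y'_{t_*})\le Ce^{-t_*}N^3=CN^{-2a}.$$
The Le Cam distance is lower semicontinuous under weak convergence, so $d\le\liminf_{t\downarrow0}d_t$. Integrating over $(0,t_*)$ gives $d^2\le C(\delta^2+N^{-2a})$. Lemma 7(b) completes the upper bound.

### A.7 The lower bounds

Take $t=0$, and let $\delta>0$ be arbitrary. With $B_m$ as in (7), put
$$\Lambda=\max_{1\le m\le k}|B_m|,\qquad\lambda_m=\max_{0\le j\le m}|B_j|.$$
Taking logarithms in (7) gives $\delta\le C(\Lambda+\Lambda^k)$.

For $1\le m\le k$ with $B_m\ne0$, consider the statistic $f=W_m(B_m/|B_m|)$. Its means under the two laws are $0$ and $|B_m|$. The tensor $\mathbb E'\nabla^jf$ is a contraction of $B_m/|B_m|$ with $B_{m-j}$. By Lemma 9, applied to each graph, the standard deviation of $f$ is at most $C\lambda_{m-1}$ under both laws.

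Let $r_m=|B_m|/\lambda_{m-1}$. Cauchy–Schwarz gives
$$|\mathbb E'f-\mathbb Ef|^2\le2d^2(\mathbb Ef^2+\mathbb E'f^2),$$
and hence $d\ge c\min\{1,r_m\}$. Thresholding $f$ halfway between its means and applying Chebyshev's inequality gives $\mathrm{TV}\ge1-Cr_m^{-2}$.

If $\Lambda\le1$, some $m$ has $r_m=\Lambda\ge c\delta$. If $\Lambda>1$, the sequence $\lambda_0,\dots,\lambda_k$ increases from $1$ to $\Lambda$, so some $m$ has $r_m\ge\Lambda^{1/k}\ge\max\{1,c\delta^{1/k^2}\}$. In both cases,
$$d\ge c\min\{1,\delta\},\qquad\mathrm{TV}\ge1-C\delta^{-2/k^2},$$
where the second inequality is trivial for bounded $\delta$ after increasing $C$. Since $\delta\asymp D_k$, Theorem 1 follows. ∎
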